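\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{P}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Gradient descent at infinity on symmetric spaces]{Gradient descent at infinity on symmetric spaces of non-positive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a Morse cost function, Riemannian Backtracking Gradient Descent either converges or leaves every compact set. This paper studies escaping sequences when the cost function is polynomial or, more generally, definable in an o-minimal structure. In a Euclidean space, the escaping gradient trajectories of such functions have a limiting direction. On the standard curved spaces we find a very different picture. In the next two statements the algorithm uses the exponential map.

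{\bf Theorem.} Let $Y$ be a polynomial vector field on $\R^k$, and $K$ a compact forward invariant set with non-empty interior. There is a polynomial $f\geq 0$ on the positive definite matrices of size $k+2$, with the affine-invariant metric, such that for any hyperparameters and a non-empty open set of initial points, the iterates are bounded and asymptotic to a trajectory of $Y$ in $K$, drawn on the rank one matrices. If the initial learning rate is small, every trajectory in $K$ occurs for some initial point.

{\bf Theorem.} Let $X$ be a simply connected symmetric space of non-positive curvature. All gradient trajectories of all definable $C^1$ functions bounded from below converge in the visual compactification if and only if $X$ has constant curvature. (The flat case is due to Do, Jentzen and Kuckuck.) If the curvature is not constant, then for some such function the algorithm also fails to converge, from a non-empty open set of initial points.

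Bounded iterates of a polynomial can fail to converge already for $2\times 2$ matrices. In rank one we bound the dimension of the cluster set for definable $C^1$ costs bounded from below. A polynomial on the unit ball shows that the bound is sharp for complex hyperbolic spaces.
\end{abstract}

\maketitle

\subsection{Introduction}

A basic question about an iterative optimisation method is whether the whole sequence of iterates converges. Truong \cite{truong} defined Backtracking Gradient Descent (GD) on an arbitrary Riemannian manifold $X$, using only local retractions. With the help of Nash's embedding theorem and of the real projective space, he carried a Euclidean dichotomy over to this setting: for a Morse function, the iterates converge to a critical point or diverge to infinity. No assumption on the curvature is needed.

The second alternative need not be a failure of the method. In the constrained examples of \cite{truong}, the manifold is an open ball and the solution lies on its boundary, so the iterates are supposed to leave every compact set. The same happens on the cone $\PD_m$ of positive definite $m\times m$ matrices when the solution has low rank. One then wants to know whether the iterates converge {\bf in a natural closure} of $X$. Some tameness of the cost function is necessary, because smooth functions can have spiralling valleys \cite{palis-demelo, absil-mahony-andrews}. The usual assumption is definability in an o-minimal structure. It covers polynomials and the functions built from them with $\exp$ and $\log$.

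In Euclidean spaces this assumption is very effective.

- Bounded gradient trajectories converge, by the theorems of \L ojasiewicz and Kurdyka \cite{kurdyka}. For descent sequences of analytic functions see \cite{absil-mahony-andrews}.

- Secants converge at a finite limit point. This is Thom's gradient conjecture, proved for analytic functions in \cite{kmp}.

- Unbounded trajectories converge in direction. This is the gradient conjecture at infinity. It was proved by Grandjean \cite{grandjean1} for semialgebraic $C^2$ functions, and recently by Do, Jentzen and Kuckuck \cite{djk} for all definable $C^1$ functions. See \cite{ji-telgarsky} for its role in Deep Learning, and \cite{nonosc} for non-oscillation of definable gradient trajectories.

Less is known on curved spaces. In non-positive curvature there is convergence to a point at infinity for geodesically convex functions whose gradient is bounded away from zero \cite{caprace-lytchak, hirai-sakabe}. For Hessian metrics on convex sets there are convergence theorems under convexity assumptions on the cost and conditions on the kernel \cite{abb}. In the negative direction, one can produce oscillation by designing the metric \cite{barta, grandjean2, bolte-pauwels}. The closest earlier work that we know of is by Dinh, Kurdyka and Orro \cite{dko}. They found that the horizontal (sub-Riemannian) gradient of a polynomial can have a trajectory accumulating on a closed curve.

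In this paper the metric is Riemannian, complete, homogeneous and fixed in advance. Only the cost function is chosen. Our first result concerns $\PD_m$ with its affine-invariant metric. This is the Hessian metric of $-\log\det$, and also, up to a factor, the Fisher metric of centred Gaussians. For $p\in\R^k$ let $J(p)=uu^T$, where $u=(1,p,0)\in\R^{k+2}$.

\begin{theorem}
Let $Y$ be a polynomial vector field on $\R^k$, and let $K$ be a compact forward invariant set with non-empty interior. There is a polynomial $f\geq 0$ on the symmetric matrices of size $k+2$, with zero set $J(\R^k)$, which has the following property. Run Riemannian Backtracking GD for $f$ on $\PD_{k+2}$, with the exponential map and any hyperparameters. Then for each initial point in a non-empty open set, there are a solution $\gamma$ of $\gamma'=Y(\gamma)$ in $K$ and times $t_n\rightarrow\infty$, with $t_{n+1}-t_n\rightarrow 0$, such that
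$$x_n-J(\gamma(t_n))\rightarrow 0.$$
If the initial learning rate $\delta_0$ is small enough, then every solution in $K$ arises in this way from some initial point.
\label{TheoremIntro1}\end{theorem}

Thus a bounded minimising sequence of a polynomial can move for ever along a cycle, a quasi-periodic torus or the Lorenz attractor. Our second result determines on which of the standard model spaces the gradient conjecture at infinity is true.

\begin{theorem}
Let $X$ be a simply connected symmetric space of non-positive curvature, and $\overline{X}$ its visual compactification. The following are equivalent.

(i) For every definable $C^1$ function $f:X\rightarrow\R$ bounded from below, every gradient trajectory converges in $\overline{X}$.

(ii) $X$ has constant curvature.

If (ii) fails, then there is a definable $C^{\infty}$ function $f\geq 0$ for which Riemannian Backtracking GD, with the exponential map and any hyperparameters, has no limit in $\overline{X}$ for a non-empty open set of initial points.
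\label{TheoremIntro2}\end{theorem}

Theorem \ref{TheoremIntro1} is contained in Theorem \ref{TheoremUniversal}, which also allows other retractions. Theorem \ref{TheoremIntro2} follows from Theorems \ref{TheoremFailure} and \ref{TheoremRankOne}, together with \cite{djk} for flat $X$. The next two subsections give background and definitions. They are followed by the proofs, some examples, an explicit polynomial on the unit ball, and open questions.

{\bf Remarks.} The mechanism is as follows. A polynomial penalty confines the iterates to a thin tube around an algebraic cylinder that runs out to infinity. The cylinder itself does not spiral. The iterates move orthogonally to its cross-sections, and on a curved space the orthogonal curves can wind around for ever. As in \cite{dko}, the cause is a non-integrable distribution. The idea of asking whether a class of equations can imitate arbitrary flows comes from Tao's work on potential wells \cite{tao}. The passage from approximate to true orbits in Theorem \ref{TheoremFunnel} is a standard argument, see \cite{benaim-hirsch}.

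{\bf Remarks.} Our cost functions are not generic. The polynomials have high degree and non-isolated minimisers, the open sets of initial points are small, and the motion is slow: $t_n=O(\log n)$. The results show which convergence theorems are impossible. They do not describe typical numerical behaviour.

\subsection{Preliminaries on symmetric spaces and definable functions}

We write $\|\cdot\|$ for the Riemannian norm and $d_X$ for the distance. We write $|\cdot|$ for the Euclidean norm in coordinates, which for matrices is the Frobenius norm. A gradient trajectory is a solution $x:[0,\infty)\rightarrow X$ of $x'=-\grad f(x)$. If $X$ is complete and $f$ is bounded from below, every local solution extends to such a trajectory.

{\bf Positive definite matrices.} The metric on $\PD_m$ is $\|v\|_x^2=\tr((x^{-1}v)^2)$. The maps $x\mapsto axa^T$, for $a\in GL_m(\R)$, are isometries and act transitively. Let $x=\Lambda D\Lambda^T$, where $\Lambda$ is lower triangular with unit diagonal and $D=\diag(D_1,\ldots,D_m)$. Put $\omega=\Lambda^{-1}d\Lambda$. Since $\Lambda^{-1}(dx)\Lambda^{-T}=\omega D+dD+D\omega^T$, the metric is
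\begin{equation}
\sum_i (d\log D_i)^2+2\sum_{i>j}\frac{D_j}{D_i}\,\omega_{ij}^2.
\label{EqLDL}\end{equation}

{\bf Symmetric spaces.} From now on, a symmetric space is simply connected and of non-positive curvature. Fix a point $o\in X$. The map $\exp_o$ is a diffeomorphism, and $\overline{X}$ is obtained by adding to $T_oX$ its sphere of directions. Two sequences at bounded distance from each other have the same cluster points at infinity. If $X$ is not flat, then it has one of the following two descriptions, see \cite{eberlein, cdkr, btv}.

(S1) {\it The rank is at least $2$.} Then a totally geodesic copy of $\R\times\mathbb{H}^2$ passes through $o$, where $\mathbb{H}^2$ has curvature $-\kappa^2<0$. (Take the hyperbolic plane of a restricted root, and a line in the kernel of this root.) Let $E\cong\R^2$ be the tangent plane at $o$ of the product of $\R$ with a geodesic of $\mathbb{H}^2$. Let $e$ be a unit normal to $E$ tangent to this copy. If $\mathcal{T}_u$ is the transvection along $u\in E$, then $(u,\nu)\mapsto \mathcal{T}_u(\exp_o\nu)$ is a diffeomorphism $E\times E^{\perp}\rightarrow X$. In these coordinates the coefficients of the metric do not depend on $u$. On the submanifold $\{\nu=he:h\in\R\}$ the metric is
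\begin{equation}
du_1^2+\cosh^2(\kappa h)\,du_2^2+dh^2.
\label{EqFermi}\end{equation}

(S2) {\it The rank is $1$.} Then $X=\{(u,z,y)\in\mathfrak{v}\times\mathfrak{z}\times\R:y>0\}$, where $\mathfrak{v}$ and $\mathfrak{z}$ are Euclidean spaces. Up to a constant factor the metric is
\begin{equation}
\frac{dy^2+|du|^2}{y^2}+\frac{|\theta|^2}{y^4},\qquad \theta=dz-\tfrac12[u,du].
\label{EqHoro}\end{equation}
Here $[\cdot,\cdot]:\mathfrak{v}\times\mathfrak{v}\rightarrow\mathfrak{z}$ is bilinear and skew, and $\langle\lambda,[\cdot,\cdot]\rangle$ is non-degenerate for each $\lambda\in\mathfrak{z}\setminus\{0\}$. The space $\overline{X}$ is the one-point compactification of the half-space $\{y\geq 0\}$. For the real, complex and quaternionic hyperbolic $m$-spaces and the Cayley plane, $(\dim\mathfrak{v},\dim\mathfrak{z})$ equals $(m-1,0)$, $(2m-2,1)$, $(4m-4,3)$ and $(8,7)$ respectively, with $m\geq 2$. The curvature is constant exactly when $\mathfrak{z}=0$.

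{\bf Definable functions.} Our reference for o-minimal structures is \cite{vdd}. We use the monotonicity theorem, definable choice, $C^2$ cell decomposition and uniform finiteness. The real field with exponentiation, $\R_{\exp}$, is o-minimal \cite{wilkie}. A function $f$ on a symmetric space is called definable if $f\circ\exp_o$ is definable in some o-minimal expansion of $\R_{\exp}$.

One may equally test definability in the coordinates (S1) or (S2), or in the matrix entries of $\PD_m$. Indeed, after rescaling the metric on its de Rham factors, $X$ is a totally geodesic submanifold of some $\PD_m$, with $o=Id$. The two parametrisations then take the forms $e^{u/2}e^{\nu}e^{u/2}$ and $a(u,z)e^{(\log y)H}a(u,z)^T$, with $a$ polynomial and $H$ symmetric. By the spectral theorem, $\exp$ on symmetric matrices and its inverse are definable in $\R_{\exp}$.

We quote two results. The second is used only for the flat case of Theorem \ref{TheoremIntro2}.

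\begin{theorem}[{\cite[Theorem 1]{kurdyka}}]
Let $U\subset\R^d$ be open and bounded, and let $f:U\rightarrow(0,\infty)$ be definable and $C^1$. There are $\eta>0$ and an increasing definable $C^1$ function $\psi:(0,\eta)\rightarrow(0,\infty)$ such that $\psi'(f)|df|\geq 1$ on $\{f<\eta\}$.
\label{TheoremKurdyka}\end{theorem}

We may take $\psi$ concave. Indeed, $\psi'$ is monotone near $0$, and if it is non-decreasing then $\psi$ can be replaced by a linear function.

\begin{theorem}[{\cite[Theorem 1.1]{djk}}]
Let $f:\R^d\rightarrow\R$ be $C^1$ and definable in an o-minimal structure. If a gradient trajectory satisfies $|x(t)|\rightarrow\infty$, then $x(t)/|x(t)|$ converges.
\label{TheoremDJK}\end{theorem}

\subsection{Backtracking GD and funnels on Riemannian manifolds}

Let $X$ be a complete Riemannian manifold, and let $(r,R)$ be a Strong local retraction in the sense of \cite{truong}. In particular $R_x(v)\in X$ is defined for $\|v\|<r(x)$, it is $C^1$ in $(x,v)$, and $R_x(0)=x$, $DR_x(0)=Id$.

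{\bf Definition (Uniform retraction).} We call $(r,R)$ uniform if there are $c,C>0$ such that $r(x)>c$ and $d_X(R_x(v),\exp_x(v))\leq C\|v\|^2$ for all $x\in X$ and all $\|v\|\leq c$.

\begin{example}
The exponential map of a symmetric space is uniform. So is every $C^2$ retraction that commutes with a transitive group of isometries. On $\PD_m$, with $r=1$, this includes the affine scaling step $R_x(v)=x+v$. It also includes $R_x(v)=(x^{-1}-x^{-1}vx^{-1})^{-1}$, which gives mirror descent for the kernel $-\log\det$.
\end{example}

{\bf Definition (Riemannian Backtracking GD, \cite{truong}).} The hyperparameters are $0<\alpha,\beta<1$ and $\delta_0>0$. Given $x_n$, the learning rate $\delta_n$ is the first of the numbers $\delta=\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ for which $v=-\delta\grad f(x_n)$ satisfies $\|v\|<r(x_n)/2$ and Armijo's condition
$$f(R_{x_n}(v))\leq f(x_n)-\alpha\delta\|\grad f(x_n)\|^2.$$
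One then puts $x_{n+1}=R_{x_n}(-\delta_n\grad f(x_n))$. We call the points $R_{x_n}(v)$ examined in this search the trial points.

For a $C^1$ function, every cluster point of $\{x_n\}$ in $X$ is critical \cite{truong}. Below, ``Backtracking GD'' always means this algorithm {\bf with a uniform retraction}.

The next definition describes the tubes used in all our constructions. Let $M$ be $\R^k$ or a flat torus. We also write $|p-p'|$ for the distance in $M$.

{\bf Definition (Funnel).} Let $A\geq 1$, and let $F$ be a smooth compactly supported vector field on $M$. A funnel of order $A$ and drift $F$ is a smooth diffeomorphism $\xi=(p,\tau,w)$ from an open subset of $X$ onto an open subset of $M\times(0,\infty)\times\R^l$, with the following properties. For each compact $B\subset M$ there is $\tau_B>0$ such that the image contains
$$T_B=\{p\in B,\ 0<\tau\leq\tau_B,\ |w|\leq\tau^A\},$$
and uniformly on $T_B$:

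(F1) The matrix $G$ of the metric in the coordinates $\xi$, its inverse and its first derivatives are $O(\tau^{-A})$.

(F2) In the coordinates $p$ and $\sigma=-\log\tau$, the metric induced on $\{w=0\}$ is a positive function times
$$\langle H(p)dp,dp\rangle+2\langle b(p),dp\rangle d\sigma+b_0(p)d\sigma^2+O(\tau),$$
where $H,b,b_0$ are smooth, $H$ is positive definite, and $F=-H^{-1}b$.

In terms of the blocks of $G$, condition (F2) gives
\begin{equation}
\tau\,G_{pp}^{-1}G_{p\tau}=F(p)+O(\tau)\quad\text{on }\{w=0\}.
\label{EqDrift}\end{equation}
Thus the curves in $\{w=0\}$ orthogonal to the level sets of $\tau$ satisfy $dp/d\sigma=F(p)+O(\tau)$.

\begin{example}
Suppose that the leading term in (F2) is $|dp|^2+(\rho\,d\sigma-\langle W(p),dp\rangle)^2$, for a constant $\rho$ and a vector field $W$. Then $H=Id+WW^T$ and $b=-\rho W$. Hence $F=\rho W/(1+|W|^2)$.
\label{ExampleDrift}\end{example}

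\subsection{Main results and proofs}

We first show that Backtracking GD follows the drift of a funnel. The main theorems are then obtained by constructing funnels. The learning rates are not assumed to be small, so the iterates may bounce between the walls of the tube.

\begin{theorem}
Let $(p,\tau,w)$ be a funnel of order $A$ and drift $F$, and let $\Phi_s$ be the flow of $F$. Let $N\geq 10A+4$ and $L=N-2A-2$. Let $f\geq 0$ be a smooth function on $X$ such that, on the domain of the funnel,
$$f=\tau^N+|w|^2.$$
Fix a uniform retraction, hyperparameters, and a compact set $B_0\subset M$ containing the support of $F$. Then there are $\tau_*,C>0$ such that the following holds whenever the coordinates of $x_0$ satisfy $p_0\in B_0$, $\tau_0<\tau_*$ and $|w_0|\leq\tau_0^L$. Put $s_n=-\frac1N\log f(x_n)$.

1) The sequence $\{x_n\}$ of Backtracking GD stays in the funnel. We have $s_n\uparrow\infty$, $\tau_n\leq e^{-s_n}$, $|w_n|\leq\tau_n^L$ and $s_{n+1}-s_n\leq Ce^{-s_n}$. All trial points at step $n$ are within coordinate distance $C\tau_n$ of $x_n$.

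2) If $M$ is a circle and $F$ has no zero, then every point of $M$ is a cluster point of $\{p_n\}$.

3) If $F$ is $\frac12$-Lipschitz, then there is $a\in M$ with
$$|p_n-\Phi_{s_n-s_0}(a)|\leq Ce^{-s_n}\quad\text{for all }n\geq 0.$$
The point $a$ depends continuously on $x_0$ on any set of such initial points for which all learning rates equal $\delta_0$.

4) The analogous statements hold for the gradient trajectory from $x_0$.
\label{TheoremFunnel}\end{theorem}

\begin{proof}
Let $B_j$ be the closed $j$-neighbourhood of $B_0$. We use (F1) and (F2) on $T_{B_2}$. The constants $c,C>0$ do not depend on $n$, $x_0$ or $\tau_*$, and we decrease $\tau_*$ finitely many times. Put
$$\widehat{\tau}=f^{1/N},\qquad q=1+2L-N=N-4A-3.$$
Then $6A+1\leq q\leq L-A$. Where $|w|\leq\tau^L$ and $\tau\leq 1$, we have
\begin{equation}
0\leq\widehat{\tau}-\tau\leq\tau^q,\qquad \tau^{N-1}\leq|df|\leq C\tau^L.
\label{EqGood}\end{equation}
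Call a point good if $p\in B_1$, $|w|\leq\tau^L$ and $\widehat{\tau}\leq 2\tau_*$. The point $x_0$ is good. Assume that $x_0,\ldots,x_n$ are good. We write $\xi=(p,\tau,w)$ for the coordinates of $x_n$, and $\Delta$ for the increment from $x_n$ to $x_{n+1}$.

{\it Step 1: The size of a step.} For $0<\delta\leq\delta_0$, the vector $v=-\delta G^{-1}df$ satisfies
\begin{equation}
|v|\leq C\delta\tau^{-A}|df|\leq C\delta\tau^{L-A}=O(\tau^q).
\label{EqV}\end{equation}
The coordinate ball of radius $\tau^{A+1}$ about $\xi$ lies in $T_{B_2}$. On this ball the Christoffel symbols are $O(\tau^{-2A})$, and $c\tau^A Id\leq G\leq C\tau^{-A}Id$. The geodesic equation gives $\exp_{\xi}(v)=\xi+v+O(\tau^{-2A}|v|^2)$. The Riemannian distance from this point to $R_{\xi}(v)$ is $O(\tau^{-A}|v|^2)$, so their coordinate distance is $O(\tau^{-3A/2}|v|^2)$. Therefore
\begin{equation}
R_{\xi}(v)=\xi+v+O(\tau^{-2A}|v|^2),\qquad |R_{\xi}(v)-\xi|\leq 2|v|.
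\label{EqStep}\end{equation}
This applies to all trial points. From now on $\delta=\delta_n$. Armijo's condition gives
\begin{equation}
-\Delta f\geq c\delta\tau^A|df|^2.
\label{EqArmijo}\end{equation}

{\it Step 2: The tube is invariant.} Let $Q=|w|^2-\tau^{2L}=f-\tau^N-\tau^{2L}$. Note that $2L\geq N$ and $N-1+L-A=2L+A+1$. By (\ref{EqV})--(\ref{EqArmijo}),
$$\Delta Q\leq -c\delta\tau^A|w|^2+C\tau^{N-1}|v|\leq -c\delta\tau^A\big(|w|^2-C\tau^{2L+1}\big)\leq -c\delta\tau^AQ(x_n).$$
Since $Q(x_n)\leq 0$ and $c\delta\tau^A\leq 1$, we get $Q(x_{n+1})\leq 0$. Also $\widehat{\tau}$ decreases, because $f$ does.

{\it Step 3: The increments of $s$.} We have $\Delta s=\log(\widehat{\tau}_n/\widehat{\tau}_{n+1})$. By (\ref{EqGood})--(\ref{EqStep}), both $\widehat{\tau}_n$ and $\widehat{\tau}_{n+1}$ equal $\tau+O(\tau^q)$. Hence
\begin{equation}
0<\Delta s\leq C\tau,\qquad -\Delta\widehat{\tau}=\tau(1+O(\tau))\Delta s.
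\label{EqClock1}\end{equation}
On the other hand $\Delta s\geq -\Delta f/(Nf(x_n))$ and $f(x_n)\leq 2\tau^N$. By (\ref{EqArmijo}), (\ref{EqV}) and (\ref{EqGood}),
\begin{equation}
\Delta s\geq c\tau^{2A-N}|df|\,|v|\geq c\tau^{2A-1}|v|.
\label{EqClock2}\end{equation}

{\it Step 4: The drift.} The function $f$ does not depend on $p$, so the $p$-component of $Gv$ is zero. In other words,
$$v_p+\mathcal{B}\cdot(v_{\tau},v_w)=0,\qquad\text{where }\mathcal{B}=G_{pp}^{-1}(G_{p\tau},G_{pw}).$$
By (F1), the matrix $\mathcal{B}$ is $O(\tau^{-2A})$ and its first derivatives are $O(\tau^{-4A})$. Let $\mathcal{A}=G_{pp}^{-1}G_{p\tau}$ be its first column. We remove the effect of bouncing by setting
$$\zeta=(\tau-\widehat{\tau},w),\qquad P=p+\mathcal{B}\zeta.$$
At $x_n$ and $x_{n+1}$ we have $\zeta=O(\tau^q)$, and so $|P-p|\leq C\tau$. Moreover,
$$\Delta P=\big[\Delta p+\mathcal{B}(x_n)(\Delta\tau,\Delta w)\big]+(\Delta\mathcal{B})\zeta(x_{n+1})-\mathcal{A}(x_n)\Delta\widehat{\tau}.$$
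The bracket is $O(\tau^{-4A}|v|^2)$ by (\ref{EqStep}). The second term is $O(\tau^{q-4A}|v|)$. By (\ref{EqV}) and (\ref{EqClock2}), both are $O(\tau^{q-6A+1}\Delta s)$, and hence $O(\tau\Delta s)$. By (\ref{EqDrift}) and $|w|\leq\tau^L$, we have $\tau\mathcal{A}(x_n)=F(p)+O(\tau)$. With (\ref{EqClock1}) we obtain
\begin{equation}
\Delta P=\big(F(P_n)+O(e^{-s_n})\big)\Delta s,\qquad |P_{n+1}-\Phi_{\Delta s}(P_n)|\leq Ce^{-s_n}\Delta s.
\label{EqPseudo}\end{equation}
The flow preserves $B_0$ and fixes every point outside it. So the distance from $P_{n+1}$ to $B_0$ is at most
$$C\tau_0+C\sum_{j\leq n}e^{-s_j}(s_{j+1}-s_j)\leq C\tau_*.$$
Thus $p_{n+1}\in B_1$ and $x_{n+1}$ is good. By induction, the above estimates hold for every $n$.

{\it Proof of 1).} It remains to show $s_n\rightarrow\infty$. Otherwise $\tau_n$ is bounded away from zero, and $\{x_n\}$ has a cluster point in the funnel. This point would be critical, but $\partial f/\partial\tau>0$.

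{\it Proof of 2).} By (\ref{EqPseudo}), the increments of $P_n$ eventually have a constant sign, tend to zero, and are not summable. Also $|P_n-p_n|\rightarrow 0$.

{\it Proof of 3).} For $j\leq n$ put $a_{j,n}=\Phi_{s_j-s_n}(P_n)$. The map $\Phi_{-s}$ is $e^{s/2}$-Lipschitz for $s\geq 0$, so (\ref{EqPseudo}) gives
$$|a_{j,n+1}-a_{j,n}|\leq Ce^{-(s_j+s_n)/2}(s_{n+1}-s_n).$$
Hence $a_{j,n}$ has a limit $a_j$ as $n\rightarrow\infty$, and $|a_j-a_{j,n}|\leq Ce^{-(s_j+s_n)/2}$. Put $a=a_0$. Then $a_j=\Phi_{s_j-s_0}(a)$, and taking $n=j$ gives the required bound. If all learning rates equal $\delta_0$, then $a_{0,n}$ and $s_n$ are continuous in $x_0$. Since $|a-a_{0,n}|\leq Ce^{-s_n/2}$ and $s_n\rightarrow\infty$, so is $a$.

{\it Proof of 4).} Replace increments by time derivatives and take $\delta=1$. The remainder in (\ref{EqStep}) is then absent. Step 2 gives $Q'<0$ where $Q=0$, so the tube is invariant. Steps 3 and 4 give $dP/ds=F(P)+O(e^{-s})$. The trajectory cannot stay in a compact set without critical points, so $s\rightarrow\infty$. The proofs of 2) and 3) apply with integrals in place of sums.
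\end{proof}

We turn to positive definite matrices. Let $\gamma:[0,\infty)\rightarrow\R^k$ be a bounded solution of $\gamma'=Y(\gamma)$. We say that a sequence of matrices $\{x_n\}$ {\bf follows} $\gamma$ if $x_n-J(\gamma(t_n))\rightarrow 0$ for some $t_n\uparrow\infty$ with $t_{n+1}-t_n\rightarrow 0$. Such a sequence is bounded, and its cluster set is the image under $J$ of the $\omega$-limit set of $\gamma$.

\begin{theorem}
Let $Y$ be a polynomial vector field on $\R^k$, and let $K\subset\R^k$ be compact. There is a polynomial $f\geq 0$ on the symmetric matrices of size $k+2$, with zero set $J(\R^k)$, such that Backtracking GD for $f$ on $\PD_{k+2}$ has the following properties, for every uniform retraction.

1) Let $O\subset K$ be a non-empty open subset of $\R^k$ such that the solutions starting in $O$ stay in $K$ for $t\geq 0$. For any hyperparameters, there is a non-empty open set of initial points whose sequences follow solutions starting in $O$.

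2) Given $\alpha$ and $\beta$, let $\delta_0$ be small enough. Then each solution $\gamma:[0,\infty)\rightarrow K$ is followed by the sequence of some initial point.
\label{TheoremUniversal}\end{theorem}

\begin{proof}
For a symmetric matrix $x$ put $p=(x_{21},\ldots,x_{k+1,1})$ and $\tau=x_{k+2,1}$. For a smooth vector field $W=W(p)$ on $\R^k$, define
$$\Gamma_W(p,\tau)=\begin{pmatrix}1&p^T&\tau\\ p&pp^T+\tau Id&\tau p-\tau^2W\\ \tau&(\tau p-\tau^2W)^T&\tau^2+\tau^3(1+|W|^2)\end{pmatrix}$$
and
\begin{equation}
f_W(x)=\tau^{100}+|x-\Gamma_W(p,\tau)|^2.
\label{EqCost}\end{equation}
The zero set of $f_W$ consists of the matrices $\Gamma_W(p,0)=J(p)$. The matrix $w=x-\Gamma_W(p,\tau)$ ranges over the symmetric matrices whose first column vanishes off the diagonal. So $(p,\tau,w)$ is a smooth coordinate system on the whole space of symmetric matrices.

Let $W$ have compact support. We claim that these coordinates, restricted to $\PD_{k+2}\cap\{\tau>0\}$, form a funnel of order $9$ and drift $W/(1+|W|^2)$. We have $\Gamma_W=\Lambda D\Lambda^T$, where
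$$\Lambda=\begin{pmatrix}1&0&0\\ p&Id&0\\ \tau&-\tau W^T&1\end{pmatrix},\qquad D=\diag(1,\tau Id,\tau^3).$$
Let $p$ be bounded, $\tau>0$ small and $|w|\leq\tau^9$. Then $c\tau^3Id\leq x\leq C\,Id$. Hence $G=O(\tau^{-6})$, its derivatives are $O(\tau^{-9})$, and $G^{-1}=O(1)$. This is (F1).

The non-zero blocks of $\Lambda^{-1}d\Lambda$ are
$$\omega_{21}=dp,\qquad\omega_{32}=-d(\tau W)^T,\qquad\omega_{31}=d\tau+\tau\langle W,dp\rangle.$$
Since $d\tau=-\tau d\sigma$, formula (\ref{EqLDL}) shows that the metric on $\{w=0\}$ is
$$\frac{2}{\tau}\Big(|dp|^2+(d\sigma-\langle W,dp\rangle)^2\Big)+2|dW-Wd\sigma|^2+(k+9)d\sigma^2.$$
Multiplying by $\tau/2$ gives (F2), and Example \ref{ExampleDrift} gives the drift. This proves the claim.

Choose a smooth compactly supported function $\chi$ equal to $1$ on the $2$-neighbourhood of $K$. Choose $\lambda>0$ so small that the drift $F$ associated with $W=\lambda\chi Y$ is $\frac12$-Lipschitz. We show that the polynomial $f=f_{\lambda Y}$ has the required properties.

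Apply Theorem \ref{TheoremFunnel} to $f_W$, with $N=100$ and with $B_0$ a ball containing the support of $\chi$. Suppose that the point $a$ in part 3) of that theorem is the initial value of a solution $\gamma:[0,\infty)\rightarrow K$. Then $\Phi_s(a)=\gamma(t(s))$, where $dt/ds=\lambda/(1+\lambda^2|Y(\gamma)|^2)$ lies between two positive constants. So the sequence follows $\gamma$. If $\tau_*$ is small, the $p$-coordinates of all iterates and trial points are within distance $1$ of $K$. The functions $f_W$ and $f$ agree near these points, so the sequence is also that of Backtracking GD for $f$. It remains to control $a$, for which we know that $|a-p_0|\leq C\tau_0$.

1) Let $p_0$ range over a small open ball with closure in $O$, let $\tau_0>0$ be small, and let $|w_0|<\tau_0^L$. These initial points form a non-empty open set, and for each of them $a\in O$.

2) Let $x$ range over a subset of $\PD_{k+2}$ which is bounded in the Frobenius norm. There $|v|\leq C\|v\|$. The formula $\exp_x(v)=x^{1/2}e^{x^{-1/2}vx^{-1/2}}x^{1/2}$ and uniformity give $|R_x(v)-x-v|\leq C\|v\|^2$ for small $\|v\|$. As $f_W$ is smooth on the whole space of symmetric matrices, it follows that
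$$f_W(R_x(v))\leq f_W(x)+df_W(v)+C_1\|v\|^2,$$
with $C_1$ independent of the hyperparameters. Let $C_1\delta_0\leq 1-\alpha$, and let $\tau_*$ be small. Then the first trial is always accepted along the sequences in Theorem \ref{TheoremFunnel}.

Take $w_0=0$ and fix $\tau_0$ with $C\tau_0\leq 1$. On the closed unit ball about $\gamma(0)$, the map $p_0\mapsto a(p_0)$ is continuous and $|a(p_0)-p_0|\leq 1$. By Brouwer's theorem, the map $p_0\mapsto\gamma(0)+p_0-a(p_0)$ has a fixed point in this ball. At that point $a=\gamma(0)$.
\end{proof}

To lose convergence, matrices of size $2$ are enough.

\begin{theorem}
There is a polynomial $f\geq 0$ on the symmetric $2\times 2$ matrices with the following property. For every uniform retraction and any hyperparameters, there is a non-empty open set of initial points in $\PD_2$ for which the sequence of Backtracking GD is bounded and has the cluster set $\{\diag(u,0):2\leq u\leq 4\}$. The same holds for gradient trajectories.
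\label{TheoremTwo}\end{theorem}

\begin{proof}
On $\{x_{12}>0\}$ use the coordinates $t=x_{12}$, $u_1=x_{11}$ and $u_2=x_{22}/t^2$, so that $u_1u_2>1$. The isometry $x\mapsto\diag(1,\rho)\,x\,\diag(1,\rho)$ fixes $u$ and multiplies $t$ by $\rho$. Let $V=t\,\partial/\partial t$. At $t=1$ we have, for every symmetric matrix $v$,
$$x=\begin{pmatrix}u_1&1\\1&u_2\end{pmatrix},\qquad V=\begin{pmatrix}0&1\\1&2u_2\end{pmatrix},\qquad \langle V,v\rangle_x=\frac{2(u_1v_{22}-v_{12})}{u_1u_2-1}.$$
By invariance, it follows that everywhere
$$\frac{\langle V,\cdot\rangle}{\|V\|^2}=d\log t+\vartheta,\qquad\vartheta=\frac{u_1\,du_2}{2u_1u_2-1},\qquad d\vartheta=-\frac{du_1\wedge du_2}{(2u_1u_2-1)^2}.$$
Put $h=(u_1-3)^2+(u_2-3)^2-1$, let $M$ be the circle $\{h=0\}$, and let $p$ be the polar angle about $(3,3)$. By Stokes' theorem $\int_M\vartheta\neq 0$. So there is a smooth function $\varphi>0$ on $M$ such that $\vartheta-\frac1{62}d\log\varphi$ has no zero on $M$. By $C^1$ approximation we may take $\varphi$ to be a trigonometric polynomial. It is then the restriction of $\varphi_0(u_1)+\varphi_1(u_1)u_2$, for two polynomials $\varphi_0,\varphi_1$, and we extend it by this formula.

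For $u$ near $M$, put $\tau=t\varphi^{1/62}$ and $w=t^4h$. Then $\tau^{124}+w^2$ is the polynomial
\begin{align*}
f(x)={}&\big(x_{12}^{62}\varphi_0(x_{11})+x_{12}^{60}x_{22}\varphi_1(x_{11})\big)^2\\
&+\big(x_{12}^4((x_{11}-3)^2-1)+(x_{22}-3x_{12}^2)^2\big)^2.
\end{align*}
The functions $p$ and $w/\tau^4=h\varphi^{-4/62}$ are coordinates on an annulus around $M$. In the coordinates $(p,\sigma,w/\tau^4)$, the metric does not depend on $\sigma$. On $\{|w|\leq\tau^{12}\}$, the change from $(p,\tau,w)$ to these coordinates has first derivatives $O(\tau^{-4})$, second derivatives $O(\tau^{-5})$, and a bounded inverse Jacobian. Hence (F1) holds with $A=12$.

Condition (F2) holds with no error term. On $\{w=0\}$ we have $\partial_{\sigma}=-V$, and so
$$\langle\partial_{\sigma},\partial_p\rangle=-\|V\|^2\big(\vartheta-\tfrac1{62}d\log\varphi\big)(\partial_p)\neq 0.$$
Thus the drift has no zero. By Theorem \ref{TheoremFunnel}, the entries $x_{12}$ and $x_{22}$ tend to zero, while $u$ accumulates exactly on $M$.
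\end{proof}

Next we treat the visual compactification.

\begin{theorem}
Let $X$ be a symmetric space whose curvature is not constant. There is a $C^{\infty}$ function $f\geq 0$ on $X$, definable in $\R_{\exp}$, with the following property. For every uniform retraction and any hyperparameters, there is a non-empty open set of initial points for which neither the sequence of Backtracking GD nor the gradient trajectory converges in $\overline{X}$. The cluster set is a circle if the rank is at least $2$, and an arc if the rank is $1$.
\label{TheoremFailure}\end{theorem}

\begin{proof}
In each case we construct a funnel over $M=\R/2\pi\mathbb{Z}$ whose drift has no zero. It will be definable in $\R_{\exp}$ when $p$ is represented by $(\cos p,\sin p)$.

{\it Case (S1).} Let $(a_1,a_2)=\rho(p)(\cos p,\sin p)$, where $\rho(p)=e^{\sin(4p)/16}$. Put $b_j=a_ja_j'$. Then
\begin{align*}
b_1&=\rho^2\big(\tfrac14\cos(4p)\cos^2p-\sin p\cos p\big),\\
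b_2&=\rho^2\big(\tfrac14\cos(4p)\sin^2p+\sin p\cos p\big).
\end{align*}
If $\cos 4p>0$, then $b_1+b_2>0$. Otherwise $|\sin p\cos p|\geq 1/\sqrt8>1/4$. In both cases $\max(b_1,b_2)>0$, and by compactness this maximum is bounded away from zero. Since $be^{\lambda b}\geq -1/\lambda$ for all $b\in\R$ and $\lambda>0$, we can fix $\lambda$ so large that $b_1e^{\lambda b_1}+b_2e^{\lambda b_2}>0$ on $M$. Thus $\varphi=e^{\lambda(b_2-b_1)}$ satisfies
\begin{equation}
a_1a_1'+\varphi\,a_2a_2'>0\quad\text{on }M.
\label{EqPositive}\end{equation}
Choose $\mu>0$ with $\mu^2<\min\varphi$, and define a smooth function $h(p)>0$ by $\mu^2\cosh^2(\kappa h)=\varphi$. Introduce coordinates $(p,\tau,w)$ on $\{u\neq 0\}$ by
$$u=\tau^{-1}\big(a_1(p),\mu a_2(p)\big),\qquad\nu=h(p)e+w.$$
The Jacobian of this map, its inverse and its derivatives are bounded by a power of $1/\tau$. The metric does not depend on $u$, and $\nu$ is bounded for $|w|\leq 1$. So (F1) holds for some $A$. By (\ref{EqFermi}), $\tau^2$ times the metric on $\{w=0\}$ is
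$$(a_1'dp+a_1d\sigma)^2+\varphi\,(a_2'dp+a_2d\sigma)^2+O(\tau^2).$$
This is (F2), and the drift has no zero by (\ref{EqPositive}).

{\it Case (S2), with $\mathfrak{z}\neq 0$.} Choose orthonormal $e_1,e_2\in\mathfrak{v}$ with $e_0=[e_1,e_2]\neq 0$. Write $u=u_1e_1+u_2e_2+u'$ and $z=(z_0+\frac12u_1u_2)e_0+z'$, where $u'\perp e_1,e_2$ and $z'\perp e_0$. On $\{u'=0,z'=0\}$ we have $\theta=(dz_0+u_2du_1)e_0$. Put $\varphi=1+\sin p\cos p>0$. Introduce coordinates on $\{(u_1,u_2)\neq 0\}$, with $w_1>-1$, by
\begin{gather*}
y=\tau,\qquad u_1=(1+w_1)\cos p,\qquad u_2=-2\tau(1+w_1)\sin p,\\
z_0=\tau\varphi(p)+w_2,\qquad (u',z')=w_3.
\end{gather*}
These formulas and (\ref{EqHoro}) show that (F1) holds for some $A$. On $\{w=0\}$,
$$dz_0+u_2du_1=\tau\big((\cos 2p+2\sin^2p)\,dp-\varphi\,d\sigma\big)=\tau(dp-\varphi\,d\sigma).$$
Therefore $\tau^2$ times the metric on $\{w=0\}$ is
$$\sin^2p\,dp^2+|e_0|^2(dp-\varphi\,d\sigma)^2+O(\tau^2).$$
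This is (F2), with drift $|e_0|^2\varphi/(\sin^2p+|e_0|^2)>0$.

{\it The cost function.} Let $\chi:\R\rightarrow[0,1]$ be smooth and definable in $\R_{\exp}$, with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Choose an integer $N\geq 10A+4$. Multiply $\tau^N+|w|^2$ by $\chi(|u|)$ in the first case and by $\chi(1+w_1)$ in the second, and extend by zero. This gives a smooth definable function $f\geq 0$ on $X$. We restrict the funnel to the interior of the set where the cut-off is $1$, and apply Theorem \ref{TheoremFunnel}.

On a non-empty open set of initial points, $\tau$ and $w$ tend to zero and $p$ accumulates on all of $M$. In case (S1), $\nu$ is bounded, so the cluster set is the circle at infinity of $\exp_o(E)$. In case (S2), it is the arc $\{(u_1e_1,0,0):|u_1|\leq 1\}$.
\end{proof}

The last theorem of this subsection is positive. It limits the failure of convergence in rank one.

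\begin{theorem}
Let $X$ be as in (S2), and let $f:X\rightarrow\R$ be definable, $C^1$ and bounded from below. Consider a gradient trajectory, or a sequence of Backtracking GD with a uniform retraction.

1) If $X$ is a real hyperbolic space, then it converges in $\overline{X}$.

2) Otherwise, its cluster set in $\overline{X}$ has topological dimension at most $\frac12\dim\mathfrak{v}+\dim\mathfrak{z}-1$. This bound is $m-1$ for the complex hyperbolic $m$-space, $2m$ for the quaternionic one, and $10$ for the Cayley plane.
\label{TheoremRankOne}\end{theorem}

\begin{proof}
We use the coordinates $(u,z,y)$, and first treat sequences. Subtracting a constant, assume $f(x_n)\downarrow 0$. If $f(x_n)=0$ for some $n$, then the sequence is eventually constant. So assume $f(x_n)>0$ for all $n$.

We regard $\theta$ as a form on the closed half-space, so that $\ker\theta$ contains $\partial_y$. Let $\mathcal{N}$ be the set of pairs $(x,\nu)$ with the following properties: $x\in\{y=0\}$, the covector $\nu$ vanishes on $\ker\theta_x$, and there are $x'_j\in X$ with
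$$x'_j\rightarrow x,\qquad 0<f(x'_j)\rightarrow 0,\qquad df(x'_j)/|df(x'_j)|\rightarrow\nu.$$
Let $Z$ be the projection of $\mathcal{N}$ to $\{y=0\}$. Both sets are definable. They are empty if $\mathfrak{z}=0$.

{\it Step 1: If the sequence has a cluster point $x_*$ outside $Z\cup\{\infty\}$, then it converges.} For $e\in\ker\theta$ we have $\|e\|\leq C|e|/y$. So $\|\grad f\|$ is at least $cy$ times the Euclidean norm of the restriction of $df$ to $\ker\theta$. Since $x_*\notin Z$, there are a Euclidean ball $B$ about $x_*$ and $\eta>0$ such that
$$\|\grad f\|\geq cy|df|\quad\text{on }B\cap X\cap\{0<f<\eta\}.$$
(If $x_*\in X$ this is obvious.) Let $\psi$ be the concave function given by Theorem \ref{TheoremKurdyka} on this set.

Put $v_n=-\delta_n\grad f(x_n)$. Armijo's condition gives $\alpha\|v_n\|^2\leq\delta_0(f(x_n)-f(x_{n+1}))$, which tends to zero. Hence $d_X(x_n,x_{n+1})\leq 2\|v_n\|$ for large $n$. By (\ref{EqHoro}), $\log y$ is Lipschitz, and $|e|\leq Cy\|e\|$ on Euclidean bounded sets. It follows that $|x_{n+1}-x_n|\leq Cy_n\|v_n\|$ when $n$ is large and $x_n\in B$. For these $n$,
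\begin{align*}
\psi(f(x_n))-\psi(f(x_{n+1}))&\geq\alpha\,\psi'(f(x_n))\,\|\grad f(x_n)\|\,\|v_n\|\\
&\geq cy_n\|v_n\|\geq c|x_{n+1}-x_n|.
\end{align*}
So the steps starting in $B$ have finite total Euclidean length. As $x_*$ is a cluster point, $x_n\rightarrow x_*$. For a trajectory the same argument applies, using $-(\psi\circ f(x))'\geq c|x'|$ in $B$. This proves 1).

{\it Step 2: Limit covectors vanish along $Z$.} Choose definably a covector $\nu(x)$ with $(x,\nu(x))\in\mathcal{N}$ for each $x\in Z$. Then $\nu=\langle\lambda,\theta\rangle$, where $\lambda(x)\in\mathfrak{z}\setminus\{0\}$. Split $Z$ into finitely many $C^2$ cells on which $\lambda$ is $C^1$, and let $S$ be one of them. We claim that $\nu$ vanishes on $TS$.

Otherwise there is a definable $C^1$ curve $\gamma:I\rightarrow S$, on a compact interval of positive length, with $|\nu(\gamma)\gamma'|\geq c_0>0$. For $t\in I$ and small $\eta>0$, consider the distance from $(\gamma(t),\nu(\gamma(t)))$ to the set
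$$\big\{(x,df(x)/|df(x)|):f(x)=\eta,\ df(x)\neq 0\big\}.$$
For fixed $t$ its lower limit as $\eta\rightarrow 0$ is zero. By the monotonicity theorem its limit is zero. So we can choose definably points $x(t,\eta)$ with $f(x(t,\eta))=\eta$ and such that, for each $t$,
$$E(t,\eta)=|x(t,\eta)-\gamma(t)|+\Big|\frac{df}{|df|}(x(t,\eta))-\nu(\gamma(t))\Big|\rightarrow 0\quad\text{as }\eta\rightarrow 0.$$
Let $\epsilon>0$. For small $\eta$, the set $I'=\{t:E(t,\eta)<\epsilon\}$ has measure at least $|I|/2$. Apart from finitely many points, it is a union of intervals on which every coordinate of $x(\cdot,\eta)-\gamma$ is $C^1$ and monotone. By uniform finiteness, the number of intervals is bounded independently of $\epsilon$ and $\eta$. Hence $\int_{I'}|\partial_tx-\gamma'|\,dt\leq C\epsilon$, and $|\partial_tx-\gamma'|\leq C\epsilon$ at some point of $I'$. Since $f(x(t,\eta))$ does not depend on $t$, at this point
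$$0=\frac{df}{|df|}(\partial_tx)=\nu(\gamma)\gamma'+O(\epsilon).$$
For small $\epsilon$ this is a contradiction.

{\it Step 3: The dimension of $Z$.} Fix $x\in S$ and let $\mathcal{H}=T_xS\cap\ker\theta$. By Step 2, $\theta$ maps $T_xS$ into $\lambda^{\perp}$. So $\dim S\leq\dim\mathcal{H}+\dim\mathfrak{z}-1$. Take the exterior derivative of the identity $\langle\lambda,\theta\rangle|_S=0$, and evaluate it on $e,e'\in\mathcal{H}$. The terms containing $d\lambda$ vanish, and we get $\langle\lambda,[du(e),du(e')]\rangle=0$. Thus $du(\mathcal{H})$ is isotropic for a symplectic form on $\mathfrak{v}$. The map $du$ is injective on $\mathcal{H}$, because $dy$ and $\theta$ vanish there. Hence $\dim\mathcal{H}\leq\frac12\dim\mathfrak{v}$.

By Step 1, the cluster set is a point or lies in $Z\cup\{\infty\}$. The latter set is a countable union of compact sets of dimension at most $\frac12\dim\mathfrak{v}+\dim\mathfrak{z}-1$. This proves 2).
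\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremIntro2}]
Theorem \ref{TheoremFailure} shows that (i) implies (ii), and gives the last assertion. Conversely, a space satisfying (ii) is real hyperbolic or Euclidean. The first case is part 1) of Theorem \ref{TheoremRankOne}. In the second case, a trajectory with a finite cluster point converges by Theorem \ref{TheoremKurdyka}, as in Step 1 above. Any other trajectory converges in $\overline{X}$ by Theorem \ref{TheoremDJK}.
\end{proof}

\subsection{Some examples}

In each example the cost function is (\ref{EqCost}), with $W=\lambda Y$ for a small $\lambda>0$.

{\bf Example 1 (Circles).} Let $Y(p)=(-p_2,p_1)$, and let $K$ be a closed annulus about the origin. For a non-empty open set of initial points in $\PD_4$, the cluster set is a closed curve of rank one matrices. The leading eigenvector of $x_n$ keeps rotating.

{\bf Example 2 (Tori).} Take $j$ planar rotations with rationally independent frequencies, and let $K$ be a product of annuli. For a non-empty open set of initial points in $\PD_{2j+2}$, the cluster set is a torus of dimension $j$.

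{\bf Example 3 (The Lorenz attractor).} Let $Y$ be the Lorenz field on $\R^3$ with the classical parameters. Its attractor is compact and contains a dense forward orbit \cite{tucker}. By part 2) of Theorem \ref{TheoremUniversal}, for small $\delta_0$ the image of this attractor under $J$ is the cluster set of a sequence of Backtracking GD on $\PD_5$.

These sequences do not converge in the visual compactification either. The eigenvalues of $x_n$ are comparable to $1,\tau_n,\ldots,\tau_n,\tau_n^3$. So the largest eigenvalue of $\log x_n/|\log x_n|$ stays separated from the others, while its eigenline is asymptotic to the line through $(1,p_n,0)$, which has no limit.

\subsection{Minimising a polynomial on the unit ball}

The method proposed in \cite{truong} for minimising on a closed ball begins with Riemannian optimisation on the open ball, with the Euclidean metric. It is natural to try a complete metric instead. For the Poincar\'e metric, Theorem \ref{TheoremRankOne} shows that for every polynomial the iterates converge in the closed ball. Now give the unit ball of $\mathbb{C}^m$, $m\geq 2$, the Bergman metric
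$$\frac{|dz|^2}{1-|z|^2}+\frac{|\sum_j\overline{z}_jdz_j|^2}{(1-|z|^2)^2}.$$
This is the complex hyperbolic space, and its visual compactification is again the closed ball. The next result shows that the bound $m-1$ in Theorem \ref{TheoremRankOne} is attained.

\begin{theorem}
Let $c_1,\ldots,c_m$ be real numbers with sum zero, such that $c_1,\ldots,c_{m-1}$ are linearly independent over $\mathbb{Q}$. Put $\tau=\mathrm{Im}(z_1\cdots z_m)$ and
$$f(z)=\tau^{64}+\sum_{j=1}^m\Big(|z_j|^2-\frac1m-c_j\tau+\tau^2\Big)^2.$$
Consider Backtracking GD for the Bergman metric, with any uniform retraction and any hyperparameters. For a non-empty open set of initial points, its cluster set is the $(m-1)$-dimensional torus
$$\{z:|z_1|^2=\cdots=|z_m|^2=1/m,\ z_1\cdots z_m>0\}.$$
The same holds for gradient trajectories.
\end{theorem}

\begin{proof}
Let $M=\{p\in(\R/2\pi\mathbb{Z})^m:\sum p_j=0\}$ and $c=(c_1,\ldots,c_m)$. The formulas
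$$z_j=\sqrt{\mu_j}\,e^{i(p_j+\psi/m)},\qquad\mu_j=\frac1m+c_j\tau-\tau^2+w_j,\qquad\psi=\arcsin\frac{\tau}{\sqrt{\mu_1\cdots\mu_m}}$$
define smooth coordinates $(p,\tau,w)$ on a neighbourhood of the torus in $\mathbb{C}^m$. In these coordinates $f=\tau^{64}+|w|^2$, and $\epsilon=1-|z|^2$ equals $m\tau^2-\sum w_j$. For small $\tau>0$ and $|w|\leq\tau^6$ we have $\epsilon\geq\tau^2$. So $G=O(\tau^{-4})$, its derivatives are $O(\tau^{-6})$, and $G^{-1}=O(1)$. Thus (F1) holds with $A=6$.

On $\{w=0\}$, in the coordinates $(p,\sigma)$, we have $\epsilon=m\tau^2$ and $|dz|^2=|dp|^2/m+O(\tau)$. Put $\rho=m^{m/2-1}$. Since $\sum dp_j=0$,
\begin{align*}
\sum_j\overline{z}_jdz_j&=-\tfrac12d\epsilon+i\Big(\tau\langle c,dp\rangle+\frac{1-\epsilon}{m}\,d\psi\Big)\\
&=i\tau\big(\langle c,dp\rangle-\rho\,d\sigma\big)+O(\tau^2).
\end{align*}
Hence $m\epsilon$ times the metric is $|dp|^2+(\rho\,d\sigma-\langle c,dp\rangle)^2+O(\tau)$. By Example \ref{ExampleDrift}, the drift is the constant field $\rho c/(1+|c|^2)$. Its forward orbits are dense in $M$ by Kronecker's theorem. The result follows from parts 1), 3) and 4) of Theorem \ref{TheoremFunnel}.
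\end{proof}

\subsection{Conclusions and open questions}

The dichotomy of \cite{truong} holds on every Riemannian manifold, but the behaviour of escaping iterates depends strongly on the geometry. Among simply connected symmetric spaces of non-positive curvature, definability forces gradient trajectories to converge at infinity only in constant curvature. On positive definite matrices of unrestricted size, polynomial costs reproduce every bounded orbit of every polynomial vector field. A theorem on convergence of the iterates to a low rank matrix therefore needs more than boundedness and a \L ojasiewicz inequality in the matrix entries.

{\bf Question 1.} Do bounded gradient trajectories on $\PD_m$ converge when $f$ is a quadratic polynomial, or a polynomial convex in the matrix entries?

{\bf Question 2.} Are the bounds in Theorem \ref{TheoremRankOne} sharp for the quaternionic spaces and the Cayley plane? In higher rank, can a cluster set be the whole sphere at infinity?

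{\bf Question 3.} Which homogeneous manifolds of non-positive curvature, not necessarily symmetric, satisfy the gradient conjecture at infinity?

{\bf Question 4.} Is there an analogue of Theorem \ref{TheoremUniversal} for the Riemannian New Q-Newton's method of \cite{truong}?

\end{document}
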